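# Scalar Representations of Set Optimization Problems with Noncompact Values

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which objective values allow the weak minimal solutions of a set optimization problem to be recognized by scalarization. The objective space is locally convex, the ordering cone $D$ is proper, closed, convex and solid, and sets are compared by the lower set ordering. For a $D$-closed and $D$-proper value $A$ we prove a dichotomy. If $A$ is $D$-sequentially compact, the Hamel–Löhne mapping characterizes weak minimality at $A$. Otherwise, there is a Lipschitz objective mapping for which no Borel-parametrized family of semicontinuous scalar problems does so on all compact feasible sets. For convex-valued problems in Banach spaces, the same dichotomy holds with a weaker condition, which unbounded polyhedra satisfy. A discontinuous process represents the weak minimal solutions for all $D$-closed and $D$-proper values, and closedness cannot be dropped. For such values, under separability and compactness of the level sets, the minimal solutions are exactly the minimizers of certain weighted sums with positive weights.

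**Keywords** Set optimization · Nonlinear scalarization · Cone sequential compactness · Analytic sets

**Mathematics subject classification 2020:** 49J53 · 90C29 · 03E15

## 1 Introduction

A scalar representation describes the solution set of a set optimization problem as a union of solution sets of scalar problems. The standard tool for the lower set ordering is the mapping $\Phi_A$ of Hamel and Löhne [8], whose parameter is a reference set $A$. Hernández and Rodríguez-Marín [10] characterized minimal and weak minimal solutions with an equivalent mapping. Gutiérrez, Jiménez and Novo [7, Corollary 4.4] then proved that, for a $D$-compact valued objective mapping $F$, a feasible point $x_0$ is weak minimal exactly when it minimizes $\Phi_{F(x_0)}\circ F$, and that

$$\operatorname{WMin}(F,S)=\bigcup_{x\in S}\operatorname{Sol}(\Phi_{F(x)}\circ F,S).\tag{1}$$

They also showed that this can fail for $D$-closed and $D$-bounded values.

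Their approach through order representing and monotone mappings has been developed for quasi orders [6] and for arbitrary binary relations [5]. Durea and Florea [2, 3] introduced $D$-sequential compactness, which is strictly weaker than $D$-compactness. In normed spaces, Han showed that it suffices for the strict inequality behind (1), see [9, Lemma 2.3]. Eichfelder, Quintana and Rocktäschel [4] approximated the solutions of compact-valued problems by those of multiobjective problems.

These results give sufficient conditions. We find the exact condition, and we show that when it fails, changing the scalarization does not help within a large class of methods. For a $D$-closed and $D$-proper value $A$, either $\Phi_A$ characterizes weak minimality at $A$ in every problem, or there is a Lipschitz objective mapping for which no *regular scheme* (Definition 3.4) does so on all compact feasible sets. The first case occurs if and only if $A$ is $D$-sequentially compact (Theorem 4.1). For $D$-convex valued problems in Banach spaces the dividing line is a weaker property, which we call $D$-support compactness (Theorem 4.2). It extends (1) to values that are not even $D$-bounded.

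Section 2 collects the tools. In Sect. 3 we study the scalarization mappings and construct the objective mapping that defeats all regular schemes. Section 4 contains the two dichotomies, representations of the weak minimal solutions for $D$-closed and $D$-proper values, and a weighted sum representation of the minimal solutions of separable problems with compact level sets.

## 2 Preliminaries

Throughout, $Y$ is a real Hausdorff locally convex space, $D\neq Y$ is a closed convex cone, and $q\in\operatorname{int}D$ is fixed. We write $D^+(q)$ for the set of $\lambda\in Y^*$ that are nonnegative on $D$ and satisfy $\langle\lambda,q\rangle=1$. The Gerstewitz functional (see [7, Sect. 3])

$$s(y):=\inf\{t\in\mathbb R: y\in tq-D\}=\max_{\lambda\in D^+(q)}\langle\lambda,y\rangle$$

is continuous, sublinear and nondecreasing with respect to $D$. Moreover, $s(y+tq)=s(y)+t$, $\{s\le0\}=-D$ and $\{s<0\}=-\operatorname{int}D$.

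A set $M\subset Y$ is *$D$-closed* (resp. *$D$-convex*) if $M+D$ is closed (resp. convex), and *$D$-proper* if $M+D\ne Y$. Since $D$ is solid, $M$ is *$D$-bounded* when $M\subset tq+D$ for some $t$. It is *$D$-compact* if each of its covers by sets $U+D$, with $U$ open, has a finite subcover. We denote by $\mathcal Y$ the family of nonempty subsets of $Y$, and by $\mathcal C$ the family of nonempty $D$-closed and $D$-proper sets.

For $K\in\{D,\operatorname{int}D\}$, write $M\precsim_K N$ if $N\subset M+K$, and $M\prec_K N$ if in addition $N\precsim_K M$ fails. Given a nonempty set $S$ and $F:S\to\mathcal Y$, consider the problem

$$\text{minimize } F(x)\ \text{ subject to } x\in S.\tag{P}$$

A point $x_0\in S$ is *minimal* (resp. *weak minimal*) if no $x\in S$ satisfies $F(x)\prec_DF(x_0)$ (resp. $F(x)\prec_{\operatorname{int}D}F(x_0)$). These points form the sets $\operatorname{Min}(F,S)$ and $\operatorname{WMin}(F,S)$. The set of minimizers over $S$ of an extended real-valued function $f$ is $\operatorname{Sol}(f,S)$.

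We call $g:Y\to\mathbb R$ a *profile* if

$$g(y+tq)=g(y)-t,\qquad g(y+d)\le g(y),\qquad\forall\,y\in Y,\ t\in\mathbb R,\ d\in D.\tag{2}$$

Finite-valued suprema and convergent countable convex combinations of profiles are profiles. For $M\in\mathcal Y$ put

$$g_M(y):=\inf_{z\in M}s(z-y).$$

Since $g_M=g_{M+D}$, the relation $M\precsim_DN$ implies $g_M\le g_N$. Up to sign, profiles are topical functions, and their correspondence with sets is known (see [13]). We prove the facts we need.

**Lemma 2.1**

(a) *Every profile $g$ is continuous and satisfies*
$$g(y)\le g(z)+s(z-y),\qquad\forall\,y,z\in Y.\tag{3}$$
*The set $N=\{g\le0\}$ belongs to $\mathcal C$, and $g_N=g$.*

(b) *Let $M\in\mathcal Y$. If $M$ is $D$-proper, then $g_M$ is a profile, which is convex when $M$ is $D$-convex. Otherwise $g_M\equiv-\infty$. In both cases $\{g_M<0\}=M+\operatorname{int}D$ and $\{g_M\le0\}=\operatorname{cl}(M+D)$.*

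(c) *If $A\in\mathcal Y$ is $D$-proper and $g$ is a profile, then $\sup_Ag=\sup_Y(g-g_A)$.*

(d) *For $A\in\mathcal C$ and $M\in\mathcal Y$,*
$$M\precsim_{\operatorname{int}D}A\iff g_M(y)<g_A(y)\ \ \forall\,y\in Y\iff M\prec_{\operatorname{int}D}A.$$

*Proof* (a) We have $y+s(z-y)q\in z+D$, so (2) gives (3), and continuity follows. The set $N$ is closed and $N+D=N$. It is neither empty nor $Y$, because $g$ takes every real value. By (3), $g(y)\le s(z-y)$ for $z\in N$, with equality at $z=y+g(y)q\in N$.

(b) The function $g_M$ satisfies (2) and (3) with values in $[-\infty,\infty)$. Hence it is finite everywhere or identically $-\infty$. The formula for $\{g_M<0\}$ follows from $\{s<0\}=-\operatorname{int}D$. Together with $g_M=g_{M+D}$, it shows that $g_M\equiv-\infty$ if and only if $M+D=Y$.

The closed set $\{g_M\le0\}$ contains $M+D$, and each of its points $y$ satisfies $y+\varepsilon q\in M+\operatorname{int}D$ for all $\varepsilon>0$. This proves the last formula. If $M+D$ is convex, then $g_M$ is convex, being the infimum over $z\in M+D$ of a jointly convex function of $(y,z)$.

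(c) Since $g_A\le0$ on $A$, we have $\sup_Ag\le\sup_Y(g-g_A)$. Taking the infimum over $z\in A$ in (3) gives $g(y)\le\sup_Ag+g_A(y)$.

(d) Suppose that $A\subset M+\operatorname{int}D$. For each $y$, the point $y+g_A(y)q$ lies in $A+D\subset M+\operatorname{int}D$, so $g_M(y)-g_A(y)<0$. Next suppose that $g_M<g_A$ everywhere. Then $A\subset\{g_M<0\}=M+\operatorname{int}D$. Also $A\precsim_{\operatorname{int}D}M$ fails, since it would imply $g_A\le g_M$. The remaining implication is trivial. □

Continuity and Lipschitz properties on $\mathcal C$ refer to the extended pseudometric

$$H(M,N):=\sup_Y|g_M-g_N|.$$

By Lemma 2.1(b), (c), $H(M,N)\le r$ means that $M+rq\subset N+D$ and $N+rq\subset M+D$. For $D=\mathbb R^n_+$ and $q=(1,\dots,1)$, this is the Hausdorff distance between $M+D$ and $N+D$ in the maximum norm.

**Definition 2.2** Let $A\in\mathcal Y$ and $m_A(\lambda):=\inf_{a\in A}\langle\lambda,a\rangle$.

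(a) [2] $A$ is *$D$-sequentially compact* if for each sequence $(a_n)\subset A$ there is $(d_n)\subset D$ such that a subsequence of $(a_n-d_n)$ converges to a point of $A$.

(b) $A$ is *$D$-support compact* if for each sequence $(\lambda_n)\subset D^+(q)$ with all $m_A(\lambda_n)$ finite there is $a\in A$ such that
$$\liminf_n\big(\langle\lambda_n,a\rangle-m_A(\lambda_n)\big)=0.$$

**Lemma 2.3** *Let $A\in\mathcal Y$.*

(a) *$A$ is $D$-sequentially compact if and only if for each $(a_n)\subset A$ there is $a\in A$ with $\liminf_ns(a-a_n)\le0$. This holds if $A$ is $D$-compact.*

(b) *If $A$ is $D$-sequentially compact, then every profile attains its supremum on $A$, and $A\in\mathcal C$.*

(c) *If $A$ is $D$-support compact, then every convex profile that is bounded above on $A$ attains its supremum on $A$.*

(d) *If $A=B+E$, where $B$ is $D$-sequentially compact and $E$ is any cone containing $0$, then $A$ is $D$-support compact.*

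*Proof* (a) Necessity follows from $s(a-a_n)\le s(a-a_n+d_n)$. For sufficiency, put $\varepsilon_n=\max\{0,s(a-a_n)\}$ and $d_n=a_n+\varepsilon_nq-a\in D$. Then a subsequence of $a_n-d_n=a-\varepsilon_nq$ tends to $a$.

If the condition fails for $(a_n)$, then the increasing sets $U_n=\{y:\inf_{k\ge n}s(y-a_k)>0\}$ cover $A$. They are open by the subadditivity and continuity of $s$, and $U_n+D=U_n$. Since $a_n\notin U_n$, the set $A$ is not $D$-compact.

(b) Let $g$ be a profile and take $a_n\in A$ with $g(a_n)\to\sup_Ag$. With $a$ as in (a), the inequality $g(a_n)\le g(a)+s(a-a_n)$ gives $g(a)=\sup_Ag$.

In particular, the profile $y\mapsto s(-y)$ is bounded above on $A+D$, so $A$ is $D$-proper. Let $b\in\operatorname{cl}(A+D)$ and consider the profile $g(y)=-s(y-b)$. By Lemma 2.1(c), $\max_Ag\ge g(b)-g_A(b)\ge0$. Thus $s(a-b)\le0$ for some $a\in A$, that is, $b\in A+D$.

(c) Take $a_n\in A$ with $g(a_n)\to\sup_Ag<\infty$. As $g$ is convex and continuous, there is $\lambda_n\in Y^*$ with
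$$g(y)\ge g(a_n)-\langle\lambda_n,y-a_n\rangle,\qquad\forall\,y\in Y.$$
Testing with $y=a_n\pm q$ and $y\in a_n+D$ shows that $\lambda_n\in D^+(q)$. Testing with $y\in A$ shows that $m_A(\lambda_n)$ is finite. The point $a$ given by Definition 2.2(b) satisfies $g(a)\ge g(a_n)-(\langle\lambda_n,a\rangle-m_A(\lambda_n))$ for all $n$. Hence $g(a)=\sup_Ag$.

(d) If $m_A(\lambda_n)$ is finite, then $\lambda_n\ge0$ on $E$, so $m_A(\lambda_n)=m_B(\lambda_n)$. Choose $a_n\in B$ with $\langle\lambda_n,a_n\rangle<m_A(\lambda_n)+1/n$, and then $a\in B\subset A$ as in (a). We obtain $0\le\langle\lambda_n,a\rangle-m_A(\lambda_n)\le s(a-a_n)+1/n$. □

*Remark 2.4* In normed spaces, parts (a) and (b) are known, see [2] and [9, Remark 2.1, Lemma 2.7 and Theorem 3.3]. By (d), every nonempty convex polyhedron in $\mathbb R^n$ is $D$-support compact, whether or not it is $D$-bounded.

We shall use the following three classical theorems.

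- **Bishop–Phelps** [12, Chap. 3]. For a nonempty closed convex subset of a Banach space, the continuous linear functionals attaining their infimum on it are norm dense among those bounded below on it.
- **Arsenin–Kunugui** [11, Theorem 18.18]. If $Z$ and $X$ are Polish spaces and $B\subset Z\times X$ is Borel with $\sigma$-compact sections $B_z$, then the projection of $B$ to $Z$ is Borel.
- **Trees** [11, Theorem 27.1]. The trees on $\mathbb N=\{1,2,\dots\}$ with an infinite branch form a complete analytic set. Hence the nonempty trees without an infinite branch do not form an analytic set.

Recall that analytic sets include the Borel sets and are stable under finite intersections and under continuous images and preimages.

For a compact metric space $X$, let $\mathcal K(X)$ be the space of its nonempty compact subsets with the Hausdorff metric. Let $\Delta$ be the Cantor set of all $x=\sum_{n\ge1}2u_n(x)3^{-n}$ with $u_n(x)\in\{0,1\}$. Let $Q$ be the set of $x\in\Delta$ such that $u_n(x)=1$ for only finitely many $n$. The next lemma goes back to Hurewicz (see [11, Sect. 27]).

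**Lemma 2.5** *The set $\{S\in\mathcal K(\Delta):0\in S\subset Q\}$ is not analytic.*

*Proof* For $x\in\Delta$, let $n_1<n_2<\cdots$ be the finite or infinite list of indices with $u_n(x)=1$. Given a nonempty tree $T$, let $S_T$ consist of those $x$ for which every finite initial part of $(n_1,n_2-n_1,n_3-n_2,\dots)$ lies in $T$. This set is closed and contains $0$.

Replacing all digits after the $m$th by zeros preserves membership in $S_T$. Thus the possible first $m$ digits of points of $S_T$ depend on only finitely many nodes, and $T\mapsto S_T$ is continuous. Finally, $S_T\subset Q$ if and only if $T$ has no infinite branch. □

## 3 Scalarization Processes

**Definition 3.1** A mapping $\varphi:\mathcal C\to\mathbb R$ is *monotone* if $M\precsim_DN$ implies $\varphi(M)\le\varphi(N)$. It is *strictly monotone* if, in addition, $M\prec_{\operatorname{int}D}N$ implies $\varphi(M)<\varphi(N)$.

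For a strictly monotone $\varphi$ and $F:S\to\mathcal C$, we clearly have $\operatorname{Sol}(\varphi\circ F,S)\subset\operatorname{WMin}(F,S)$.

Let $A\in\mathcal Y$ be $D$-proper. The Hamel–Löhne mapping is

$$\Phi_A(M):=\inf\{t\in\mathbb R:M\precsim_DA+tq\}=\sup_Ag_M=\sup_Y(g_M-g_A),\qquad M\in\mathcal Y.\tag{4}$$

The equalities follow from Lemma 2.1(b), (c); the first is [7, Theorems 3.8 and 3.10]. In particular, $\Phi_A(A)=0$, and $\Phi_A(M)\le\Phi_A(N)+H(M,N)$ for $M,N\in\mathcal C$.

**Proposition 3.2** *Let $A,N\in\mathcal C$ and $M\in\mathcal Y$ satisfy $M\prec_{\operatorname{int}D}N$ and $\Phi_A(N)<\infty$. Suppose that $A$ is $D$-sequentially compact, or that $A$ is $D$-support compact and $M$ is $D$-convex. Then $\Phi_A(M)<\Phi_A(N)$.*

*Proof* The value $\Phi_A(N)$ is real. If $M$ is not $D$-proper, then $\Phi_A(M)=-\infty$. Otherwise $g_M$ is a profile with $g_M<g_N$, so it is bounded above on $A$. By Lemma 2.3(b) or (c), it attains its supremum at some $a\in A$. Then $\Phi_A(M)=g_M(a)<g_N(a)\le\Phi_A(N)$. □

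The next mapping requires no compactness. For $A,M\in\mathcal C$, let $\gamma(M):=g_M(0)$ and

$$\Theta_A(M):=\begin{cases}-e^{-\gamma(M)}&\text{if }A\subset M+\operatorname{int}D,\\ 0&\text{if }A\subset M+D\text{ and }A\not\subset M+\operatorname{int}D,\\ e^{\gamma(M)}&\text{if }A\not\subset M+D.\end{cases}$$

**Proposition 3.3** *For every $A\in\mathcal C$, the mapping $\Theta_A$ is strictly monotone and $\Theta_A(A)=0$. Moreover, $\Theta_A(M)<0$ if and only if $M\prec_{\operatorname{int}D}A$.*

*Proof* The last two assertions follow from Lemma 2.1(d). If $M\precsim_DN$, then $\gamma(M)\le\gamma(N)$, and $M$ falls under the same case as $N$ or an earlier one. This proves monotonicity. If $M\prec_{\operatorname{int}D}N$, then $\gamma(M)<\gamma(N)$. Also, $A\subset N+D$ now implies $A\subset M+\operatorname{int}D$, so $M$ and $N$ cannot both fall under the second case. Hence $\Theta_A(M)<\Theta_A(N)$. □

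In general $\Theta_A$ is very discontinuous. To show that this is unavoidable, we introduce a broad class of scalarization methods.

**Definition 3.4** A *regular scheme* on a compact metric space $X$ consists of a Polish space $P$, an analytic set $R\subset P\times\mathcal K(X)$, and a Borel function $f:P\times X\to[-\infty,\infty]$ such that $\{x:f(p,x)<c\}$ is an $F_\sigma$ set for all $p\in P$ and $c\in\mathbb R$. Its *output* on $S\in\mathcal K(X)$ is

$$\operatorname{Out}(S):=\bigcup_{p:\,(p,S)\in R}\operatorname{Sol}(f(p,\cdot),S).$$

The set $R$ specifies which parameters may be used with each feasible set. The $F_\sigma$ condition holds if $f(p,\cdot)$ is lower semicontinuous, upper semicontinuous or of the first Baire class. It persists when closed constraints are added through the value $+\infty$. The parameter space may be infinite dimensional, and no monotonicity is required. For a continuous $F:X\to\mathcal C$, the right-hand side of (1) is the output of the regular scheme given by $P=X$, $R=\{(p,S):p\in S\}$ and $f(p,x)=\Phi_{F(p)}(F(x))$.

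**Proposition 3.5** *For every regular scheme on $X$ and every $x_0\in X$, the set $\{S\in\mathcal K(X):x_0\in\operatorname{Out}(S)\}$ is analytic.*

*Proof* The set
$$B=\{(p,S,x):x\in S,\ f(p,x)<f(p,x_0)\}$$
is Borel. Its section at $(p,S)$ is an $F_\sigma$ subset of $X$, also when $f(p,x_0)=\pm\infty$, and so it is $\sigma$-compact. By the Arsenin–Kunugui theorem, the projection $B'$ of $B$ to $P\times\mathcal K(X)$ is Borel. The set in the statement is the projection of the analytic set $\{(p,S)\in R\setminus B':x_0\in S\}$. □

The following construction is the main step.

**Theorem 3.6** *Let $A\in\mathcal C$, and assume one of the following:*

(i) *$A$ is not $D$-sequentially compact;*

(ii) *$Y$ is a Banach space, and $A$ is $D$-convex but not $D$-support compact.*

*Then there is a Lipschitz mapping $F_A:\Delta\to\mathcal C$ such that $F_A(0)=A$ and, for all $x\in\Delta$,*

$$A-q\precsim_DF_A(x)\precsim_DA,\qquad F_A(x)\prec_{\operatorname{int}D}A\iff x\notin Q.\tag{5}$$

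*In case (ii), its values can be taken $D$-convex.*

*Proof* *Step 1.* We find profiles $e_n$, affine in case (ii), and points $b_n\in A+D$ such that

$$e_n(b_n)=0,\qquad e_n(a)\le0,\qquad\limsup_ke_k(a)<0,\qquad\forall\,n\in\mathbb N,\ a\in A.\tag{6}$$

In case (i), Lemma 2.3(a) gives $(a_n)\subset A$ with $\liminf_ns(a-a_n)>0$ for every $a\in A$. Put
$$b_n=a_n+g_A(a_n)q,\qquad e_n(y)=-s(y-b_n).$$
Then $g_A(b_n)=0$, so $b_n\in A+D$ and $s(a-b_n)\ge0$ for all $a\in A$. Also $e_n(a)=g_A(a_n)-s(a-a_n)\le-s(a-a_n)$. Thus (6) holds.

In case (ii), there is $(\lambda_n)\subset D^+(q)$ with all $m_A(\lambda_n)$ finite and $\liminf_n(\langle\lambda_n,a\rangle-m_A(\lambda_n))>0$ for every $a\in A$. By the Bishop–Phelps theorem, $\lambda_n$ is a norm limit of functionals attaining their infimum on $A+D$. These are nonnegative on $D$, and their values at $q$ tend to $1$, so we may normalize them to lie in $D^+(q)$. The function $m_A$ is norm upper semicontinuous. Hence we can choose $\mu_n\in D^+(q)$ and $b_n\in A+D$ with
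$$\|\mu_n-\lambda_n\|<1/n,\qquad\langle\mu_n,b_n\rangle=m_A(\mu_n)<m_A(\lambda_n)+1/n.$$
Put $e_n(y)=m_A(\mu_n)-\langle\mu_n,y\rangle$. The first two conditions in (6) are immediate. The third follows from
$$e_n(a)\le m_A(\lambda_n)-\langle\lambda_n,a\rangle+(1+\|a\|)/n.$$

*Step 2.* By (6) and Lemma 2.1(c), $e_n\le g_A$ on $Y$. Since $g_A(b_n)\le0$, it follows that $e_n(b_n)=g_A(b_n)$. Given $y\in Y$, write $y+g_A(y)q=a+d$ with $a\in A$ and $d\in D$. Then $e_n(y)-g_A(y)\le e_n(a)$, so $\limsup_ne_n(y)<g_A(y)$. Define
$$g_n:=\max\Big\{g_A-1,\ \sup_{k\ge n}e_k\Big\},\qquad h_n:=g_A-g_n.$$
Each $g_n$ is a profile, convex in case (ii), and $0\le h_n\le1$. Moreover,

$$h_n(b_k)=0\ \text{ if }n\le k,\qquad\text{and for each }y,\ \ h_n(y)>0\ \text{ for all large }n.\tag{7}$$

*Step 3.* For $x\in\Delta$ put
$$g^x:=g_A-\sum_nu_n(x)3^{-n}h_n=\Big(1-\sum_nu_n(x)3^{-n}\Big)g_A+\sum_nu_n(x)3^{-n}g_n.$$
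This is a profile, convex in case (ii). Let $F_A(0)=A$ and $F_A(x)=\{g^x\le0\}$ for $x\ne0$. By Lemma 2.1(a), $F_A(x)\in\mathcal C$ and $g_{F_A(x)}=g^x$. The first part of (5) follows from $g_A-1\le g^x\le g_A$.

If the digits of $x$ and $x'$ first differ at index $m$, then $|x-x'|\ge3^{-m}$. Therefore
$$H(F_A(x),F_A(x'))\le\sum_{n\ge m}3^{-n}\le\tfrac32|x-x'|.$$

If $x\notin Q$, then (7) gives $g^x(y)<g_A(y)$ for every $y$. If $x\in Q$, then (7) gives $g^x(b_k)=g_A(b_k)$ for all large $k$. Lemma 2.1(d) now proves the second part of (5). □

## 4 Minimality Conditions Through Scalarization

We begin with the two dichotomies.

**Theorem 4.1** *For $A\in\mathcal C$, the following statements are equivalent.*

(a) *$A$ is $D$-sequentially compact.*

(b) *For every problem (P) and every $x_0\in S$ with $F(x_0)=A$,*
$$x_0\in\operatorname{WMin}(F,S)\iff x_0\in\operatorname{Sol}(\Phi_A\circ F,S),$$
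*and every $\bar x\in\operatorname{Sol}(\Phi_A\circ F,S)$ with $F(\bar x)\in\mathcal C$ is weak minimal.*

(c) *For every Lipschitz $F:\Delta\to\mathcal C$ with $F(0)=A$ there is a regular scheme on $\Delta$, which may depend on $F$, such that*
$$0\in\operatorname{WMin}(F,S)\iff0\in\operatorname{Out}(S),\qquad\forall\,S\in\mathcal K(\Delta).$$

*Proof* (a)⇒(b). Let $\bar x$ minimize $\Phi_A\circ F$, with $F(\bar x)\in\mathcal C$. Then $\Phi_A(F(\bar x))\le\Phi_A(A)=0$. By Proposition 3.2, no $x\in S$ satisfies $F(x)\prec_{\operatorname{int}D}F(\bar x)$. This applies in particular when $\bar x=x_0$.

If $x_0$ is not a minimizer, then $\Phi_A(F(x))<0$ for some $x\in S$. By (4), $g_{F(x)}<g_A$ everywhere. By Lemma 2.1(d), $x_0$ is not weak minimal.

(b)⇒(c). Take a one-point space $P$, the set $R=P\times\mathcal K(\Delta)$, and the continuous function $f=\Phi_A\circ F$.

(c)⇒(a). Suppose that (a) fails, and take $F_A$ from Theorem 3.6(i). By (5), $0\in\operatorname{WMin}(F_A,S)$ if and only if $0\in S\subset Q$. By Lemma 2.5, these sets $S$ do not form an analytic set. In view of Proposition 3.5, (c) fails. □

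**Theorem 4.2** *Let $A\in\mathcal C$ be $D$-convex. Let (b′) and (c′) be statements (b) and (c) of Theorem 4.1 restricted to $D$-convex valued mappings $F$, and consider:*

(a′) *$A$ is $D$-support compact.*

*Then (a′)⇒(b′)⇒(c′). If $Y$ is a Banach space, the three statements are equivalent.*

*Proof* In the preceding proof, (a) was used only to apply Proposition 3.2. The second alternative of that proposition therefore gives (a′)⇒(b′). The same one-point scheme gives (b′)⇒(c′). If $Y$ is a Banach space and (a′) fails, then Theorem 3.6(ii) provides a $D$-convex valued $F_A$ satisfying (5). Lemma 2.5 and Proposition 3.5 show that it violates (c′). □

**Corollary 4.3**

(a) *Formula (1) holds for $F:S\to\mathcal C$ if all values are $D$-sequentially compact, or if all values are $D$-convex and $D$-support compact. In particular, it holds if $Y=\mathbb R^n$, $D$ is polyhedral, and the values are arbitrary nonempty $D$-proper convex polyhedra.*

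(b) *Let $Y=\mathbb R^2$ and $D=\mathbb R^2_+$. There is a Lipschitz $F:\Delta\to\mathcal C$ with closed, convex and $D$-bounded values such that no regular scheme satisfies $\operatorname{Out}(S)=\operatorname{WMin}(F,S)$ for all $S\in\mathcal K(\Delta)$.*

*Proof* (a) Apply Theorem 4.1(b) or Theorem 4.2(b′) to each value. For the last assertion, use Remark 2.4 and the closedness of a sum of two polyhedra.

(b) Take $q=(1,1)$ and $A=\{y:y_1>0,\ y_1y_2\ge1\}$. The constant sequence $\lambda_n=(1,0)$ shows that $A$ is not $D$-support compact. The mapping $F_A$ of Theorem 3.6(ii) has closed convex values contained in $-q+D$. Conclude by (5), Lemma 2.5 and Proposition 3.5. □

*Remark 4.4* (a) Corollary 4.3(a) contains [7, Corollary 4.4(a)]. In normed spaces, the sufficiency of $D$-sequential compactness for the equivalence in Theorem 4.1(b) follows from [9, Lemma 2.3]. To our knowledge, its necessity, the equivalence with (c), and Theorem 4.2 are new. The hyperbola appears in [7, Remark 4.5(b)] as a counterexample for $\Phi_A$. Corollary 4.3(b) shows that no regular scheme overcomes it.

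(b) The equivalence (a)⇔(b) of Theorem 4.1 holds for every $D$-proper $A\in\mathcal Y$. Indeed, suppose that $b\in\operatorname{cl}(A+D)\setminus(A+D)$, so that (a) fails by Lemma 2.3(b). Put $g(y)=-s(y-b)$ and $N=\{g\le0\}$. Then $g<0$ on $A$ and $b\in N\setminus(A+\operatorname{int}D)$, so $N\prec_{\operatorname{int}D}A$. However, $\Phi_A(N)\ge g(b)-g_A(b)\ge0$. Thus (b) fails for the problem with the two values $A$ and $N$.

(c) The obstruction also applies to continuous vectorizations. Let $f$ be Borel with values in a separable Banach space ordered by a closed convex cone $K$, and let each $f(p,\cdot)$ be continuous. Replace minimizers by efficient points, or by weakly efficient points if $K$ is solid. Since $K\setminus(-K)$ and $\operatorname{int}K$ are $F_\sigma$ sets, the proof of Proposition 3.5 still applies.

Outside the class of regular schemes, compactness of the values can be removed entirely. We say that (P) has *compact level sets* if $S$ is a Hausdorff space and
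$$L(y):=\{x\in S:y\in F(x)+D\}$$
is compact for every $y\in Y$. This holds when $S$ is compact Hausdorff and $F:S\to\mathcal C$ is continuous.

**Theorem 4.5**

(a) *Let $F:S\to\mathcal C$ be arbitrary. A point $x_0\in S$ is weak minimal if and only if it minimizes $\Theta_{F(x_0)}\circ F$, and*
$$\operatorname{WMin}(F,S)=\bigcup_{x\in S}\operatorname{Sol}(\Theta_{F(x)}\circ F,S).$$

(b) *Let $\mathcal L$ be the family of Lipschitz strictly monotone mappings $\mathcal C\to\mathbb R$. If $F:S\to\mathcal C$ and (P) has compact level sets, then*
$$\operatorname{WMin}(F,S)=\bigcup_{\varphi\in\mathcal L}\operatorname{Sol}(\varphi\circ F,S).$$

(c) *There is no family of mappings $\varphi_A:\mathcal Y\to[-\infty,\infty]$, $A\in\mathcal Y$, such that $\bigcup_{x\in S}\operatorname{Sol}(\varphi_{F(x)}\circ F,S)\subset\operatorname{WMin}(F,S)$ for all problems with three feasible points and convex $D$-bounded values.*

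*Proof* (a) This follows from Proposition 3.3.

(b) Only the inclusion $\subset$ needs proof. Let $x_0$ be weak minimal and $A=F(x_0)$. Put $\rho(t)=\min\{1,\max\{0,t\}\}$, with $\rho(\infty)=1$, and $\sigma(t)=1/(1+e^{-t})$. Let $\mathcal Z$ be the family of nonempty finite sets $Z\subset Y$ with $\bigcap_{z\in Z}L(z)=\emptyset$, and define
$$G(M):=\sup\big(\{0\}\cup\{\rho(-\max_Zg_M):Z\in\mathcal Z\}\big),\qquad M\in\mathcal C.$$
No set $F(x)+D$ contains a member of $\mathcal Z$, so $G\circ F=0$.

We claim that $G(M)>0$ whenever $M\prec_{\operatorname{int}D}A$. If some $x$ belonged to $L(z)$ for all $z\in M+\operatorname{int}D$, then
$$A\subset M+\operatorname{int}D=M+\operatorname{int}D+\operatorname{int}D\subset F(x)+\operatorname{int}D.$$
By Lemma 2.1(d), this contradicts weak minimality. By compactness, some $Z\in\mathcal Z$ therefore lies in $M+\operatorname{int}D=\{g_M<0\}$, which proves the claim.

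Now define
$$\varphi(M):=\rho(\Phi_A(M))\,\sigma(\gamma(M))-G(M)\,\sigma(-\gamma(M)).$$
The four factors are $1$-Lipschitz with values in $[0,1]$, so $\varphi$ is Lipschitz. If $M\precsim_DN$, then $\Phi_A(M)\le\Phi_A(N)$, $\gamma(M)\le\gamma(N)$ and $G(M)\ge G(N)$. So $\varphi$ is monotone.

Let $M\prec_{\operatorname{int}D}N$, so that $\gamma(M)<\gamma(N)$. If $\Phi_A(N)>0$, the first product is strictly smaller at $M$ than at $N$. Otherwise $g_M<g_N\le g_A$. Then $G(M)>0$ by the claim, and the second product is strictly larger at $M$ than at $N$. Thus $\varphi\in\mathcal L$. Finally, $\varphi(F(x))\ge0=\varphi(A)$ for all $x\in S$.

(c) Suppose that such a family exists. Put $A=q+D$, and let $M_t=tq+D$ and $N_t=tq+\operatorname{int}D$ for $0<t<1$. For $t<r<1$,
$$M_t\prec_{\operatorname{int}D}N_t\prec_{\operatorname{int}D}M_r\prec_{\operatorname{int}D}A.$$
In the problem with values $M_t,N_t,A$, only $M_t$ is weak minimal. Hence it is the unique minimizer of $\varphi_A$, and $\varphi_A(M_t)<\varphi_A(N_t)$. Likewise, the values $N_t,M_r,A$ give $\varphi_A(N_t)<\varphi_A(M_r)$. The uncountably many intervals $(\varphi_A(M_t),\varphi_A(N_t))$ are then nonempty and pairwise disjoint, which is impossible. □

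*Remark 4.6* Part (a) gives the conclusions of [7, Corollary 4.4(a)], with $\Theta$ in place of $\Phi$, for all $D$-closed and $D$-proper values. Part (c) shows that $D$-closedness cannot be omitted. Evaluating $\Theta_A$ requires testing the set relations, so its interest is theoretical.

Parts (a) and (b) also show that the negative half of Theorem 4.1 needs both restrictions in Definition 3.4. The function $\Theta_A\circ F_A$ is Borel and characterizes the weak minimality of $0$, so the $F_\sigma$ condition is needed. The continuous functions $\varphi\circ F_A$, $\varphi\in\mathcal L$, represent $\operatorname{WMin}(F_A,S)$ for every compact $S$, so the measurability requirements are needed as well.

We turn to minimal solutions. Given a sequence $(y_k)\subset Y$, let $W=\{w\in\ell^1:w_k>0\ \forall\,k\}$ and
$$V_w(M):=\sum_{k:\ y_k\notin M+D}w_k,\qquad w\in W.$$

**Theorem 4.7** *Let $F:S\to\mathcal C$, and suppose that (P) has compact level sets. Assume that $Y$ is separable, or that $\mathcal F=\{F(x):x\in S\}$ is separable for $H$. Then there is a sequence $(y_k)$ such that*
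$$\operatorname{Min}(F,S)=\bigcup_{w\in W}\operatorname{Sol}(V_w\circ F,S).$$
*For each minimal $x_0$, the weights can be chosen so that $\operatorname{Sol}(V_w\circ F,S)$ equals $E(x_0):=\{x\in S:F(x)+D=F(x_0)+D\}$. If $Y$ is separable, any dense sequence can be used.*

*Proof* We first choose $(y_k)$ such that

$$M,N\in\mathcal F,\ M\not\subset N+D\ \Longrightarrow\ y_k\in(M+D)\setminus(N+D)\ \text{ for some }k.\tag{8}$$

For such $M,N$, take $z\in M$ with $2\varepsilon:=g_N(z)>0$. The point $y=z+\varepsilon q$ satisfies $g_M(y)\le-\varepsilon$ and $g_N(y)=\varepsilon$. So the open set $\{g_M<0<g_N\}$ is nonempty, and any dense sequence satisfies (8).

If instead $(M_i)$ is dense in $\mathcal F$, select one point from each nonempty set $\{g_{M_i}<-r,\ g_{M_j}>r\}$, with $r>0$ rational. Let $(y_k)$ be any sequence containing the selected points. Given $M,N,y,\varepsilon$ as above, choose $r<\varepsilon/2$, and then $i,j$ with $H(M,M_i)<r$ and $H(N,M_j)<r$. The corresponding set contains $y$, and its selected point lies in $\{g_M<0<g_N\}$. Again (8) holds.

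By (8), $F(x)\prec_DF(x')$ implies $V_w(F(x))<V_w(F(x'))$. Thus every minimizer of $V_w\circ F$ is minimal.

Conversely, let $x_0$ be minimal. Put $I=\{k:y_k\in F(x_0)+D\}$ and
$$v(x):=\sum_{k\in I,\ x\notin L(y_k)}2^{-k}.$$
This function is lower semicontinuous. If $x\notin E(x_0)$, minimality gives $F(x_0)\not\subset F(x)+D$, so $v(x)>0$ by (8). For $j\notin I$, the compact set $L(y_j)$ is disjoint from $E(x_0)$. Hence there is $c_j\in(0,1]$ with $v\ge c_j$ on $L(y_j)$.

Put $w_k=2^{-k}$ for $k\in I$ and $w_j=2^{-j-1}c_j$ for $j\notin I$. For every $x\in S$,
$$V_w(F(x))-V_w(F(x_0))=v(x)-\sum_{j\notin I,\ x\in L(y_j)}w_j\ \ge\ \tfrac12v(x).$$
The left-hand side therefore vanishes on $E(x_0)$ and is positive elsewhere. □

*Remark 4.8* (a) For minimal solutions, [7, Corollary 4.4(b)] tests a given point by checking whether the entire solution set of a scalar problem is $E(x_0)$. Under its additional assumptions, Theorem 4.7 gives a representation in which every scalar minimizer is minimal, with no convexity.

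Up to sign and a constant, $V_w$ is a discrete version of the weighted hypervolume [14]. The recovery of all optimal elements of a preorder from unspecified order-preserving functions goes back to White; see [1] for semicontinuous versions. Here fixed tests and positive weights suffice.

(b) Let $F:X\to\mathcal C$ be continuous on a compact metric space. Its family of values is separable, and one sequence satisfies (8) for all $S\in\mathcal K(X)$. The space $W$ is Polish, and $(w,x)\mapsto V_w(F(x))$ is lower semicontinuous. Thus, for every $Y$, a regular scheme represents $\operatorname{Min}(F,S)$ for all compact $S$. By Corollary 4.3(b), the analogous statement for weak minimal solutions is false in the plane.

(c) The upper set ordering reduces to the lower one. If $-M\in\mathcal C$, let $M^\sharp\in\mathcal C$ be the set associated by Lemma 2.1(a) with the profile $y\mapsto-g_{-M}(-y)$. For two such sets and $K\in\{D,\operatorname{int}D\}$, Lemma 2.1 shows that $M\subset N-K$ if and only if $M^\sharp\precsim_KN^\sharp$. The results above therefore apply, with their hypotheses imposed on $x\mapsto F(x)^\sharp$.

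## 5 Conclusions

Among $D$-closed and $D$-proper values, regular schemes can guarantee a characterization of weak minimality at exactly the values where the Hamel–Löhne mapping does. These are the $D$-sequentially compact sets or, for $D$-convex valued problems in Banach spaces, the $D$-support compact sets. For the other values, scalar representations still exist, but in general they cannot be regular. Minimal solutions of continuous problems on compact metric spaces, with values in $\mathcal C$, always admit a regular representation.

Completeness of $Y$ entered Theorem 4.2 only through the Bishop–Phelps theorem. We do not know the exact condition for convex-valued problems in general locally convex spaces.
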